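# The VC-Dimension of Power-Law Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC-dimension of a graph is the largest size of a vertex set shattered by closed neighborhoods. Experiments of Coudert, Csikós, Ducoffe and Viennot suggest that in power-law random graphs it changes from unbounded to bounded when the degree exponent $\beta$ crosses 3. We prove this, and we determine the VC-dimension for every $\beta>1$. For $\beta<3$, an explicit formula in the number of vertices and the total degree gives it up to two consecutive values. For instance, it is $(3-\beta)\log_2 n-\frac72\log_2\log_2 n+O(1)$ when $2<\beta<3$. For $\beta\ge3$ we identify its limit distribution. We also locate the largest shattered sets. As a consequence, for $\beta<3$ the exact VC-dimension can be found with high probability in time $O(m+n^{1+\eta})$, for any fixed $\eta>0$, although the problem is LOGNP-hard in general.

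**Keywords:** VC-dimension, power-law graph, configuration model, algorithm

## 1 Introduction

The VC-dimension of a set system [16] governs the size of its samples, nets and approximations. Applied to the neighborhoods of a graph, it has become a useful parameter in the design of graph algorithms. Computing it is LOGNP-hard, both for set systems [14] and for graphs [12]. Under the randomized Gap-ETH, the VC-dimension of a set system cannot even be approximated within a factor $o(\log n)$ in polynomial time [13]. Exhaustive search takes time $n^{O(\log n)}$, and faster algorithms are known for graphs of small degeneracy [6] or small treewidth [9].

Real networks behave much better than these results predict. Drange, Greaves, Muzi and Reidl [6] asked what their VC-dimension is, and computed it for many of them. Coudert, Csikós, Ducoffe and Viennot [3] reached networks with millions of vertices and never found a value above 8. They also experimented with power-law random graphs in the configuration model, observed an apparent threshold near the exponent $\beta=3$, and left its study open. They further asked for better quick estimates, and especially for good upper bounds.

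Earlier results on random structures concern homogeneous models. Anthony, Brightwell and Cooper [1] found thresholds for $G_{n,p}$ to reach a fixed VC-dimension. Ycart and Ratsaby [17] treated random uniform hypergraphs. Rodgers and Sahay [15] proved a law of large numbers for random Cayley graphs, and discussed the link with coupon collecting that we also use. For power-law graphs, the closest work is that of Janson, Łuczak and Norros [11], who showed in a related model that the clique number has a transition at $\beta=3$. Subgraphs of fixed size are counted in [10]. Below the threshold, however, a largest shattered set and the vertices that shatter it form a pattern of polynomial size, so a different method is needed.

**Our Contributions.** Our *main contribution* is a formula for the VC-dimension when $1<\beta<3$ that is exact up to rounding (Theorem 1). Its leading term is logarithmic in $n$. Its second term is negative, and at practical sizes it is comparable with the first. For $\beta\geq3$ we give the limit distribution (Theorem 2). Together, these results settle the question raised in [3].

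The proof shows where the largest shattered sets are. They do not consist of the vertices of highest degree. They occupy almost consecutive positions, around position $\Theta(\log^2 n)$, in the list of vertices sorted by degree. This leaves so few candidates that a largest shattered set can be found in almost linear time with high probability (Theorem 3).

Finally, we show that a simple upper bound, valid for all graphs, is within $O(\log\log n)$ of the truth in this model. It gives an algorithm that never errs and that runs in time $n^{O(\log\log n)}$ with high probability (Theorem 4).

**Organization.** Section 2 defines the model, and Section 3 states the results on the VC-dimension. Section 4 collects basic estimates. Theorem 1 is proved in Section 5, and the algorithms are given in Section 6. Theorem 2 is proved in Appendix A.

## 2 Definitions and notation

We write $\log$ for the binary logarithm and put $L=\ln n$. Let $G=(V,E)$ have $n$ vertices and $m$ edges, and let $N[v]$ be the closed neighborhood of $v$. The *trace* of $v$ on $X\subseteq V$ is $N[v]\cap X$, and $v$ is a *witness* of this subset. The set $X$ is *shattered* if each of its subsets has a witness. The largest size of a shattered set is $\mathrm{VCdim}(G)$, which is at most $\log n$. The *rank* $r(v)$ is the position of $v$ when $V$ is sorted by non-increasing degree in $G$, with ties broken arbitrarily.

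Fix $\beta>1$, $c>0$ and a positive integer random variable $D$ with
$$\Pr(D=d)=(c+o(1))\,d^{-\beta}\qquad(d\to\infty).$$
Put $\alpha=\beta-1$ and $\mu=\mathbb E D$. In the *configuration model*, each vertex $v$ receives $D_v$ half-edges, where the $D_v$ are independent copies of $D$. The $\ell=\sum_vD_v$ half-edges are paired uniformly at random, one being left over if $\ell$ is odd. From now on, $G$ is the simple graph obtained by deleting loops and merging parallel edges. These operations do not change closed neighborhoods. For fixed $j$, any $j$ prescribed disjoint pairs of half-edges are formed with probability $(1+O(1/\ell))\ell^{-j}$.

"W.h.p." means with probability tending to 1. We use the following classical facts [8]:

- if $\beta>2$, then $\ell/n\to\mu$ in probability;
- if $\beta=2$, then $\ell/(nL)\to c$ in probability;
- if $\beta<2$, then $\ell/n^{1/\alpha}$ converges in distribution to a positive stable variable, so w.h.p. it lies in $[1/\ln L,\ln L]$.

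## 3 The threshold at exponent three

Define
$$\psi(y)=\int_0^1\ln\big(2\cosh(yu)\big)\,du,\qquad \kappa=\min_{y>0}\frac{\psi(y)^2}{y}\approx0.675,$$
$$A=\frac{8\sqrt{2\pi}}{e\kappa(\ln2)^{\beta+1}},\qquad M=\frac{c^2n^2}{\ell^{\alpha}},\qquad \Phi=\log(AM)-\frac72\log\log M .$$

**Theorem 1.** *Let $1<\beta<3$. For every $\varepsilon>0$, w.h.p.*
$$\lfloor\Phi-\varepsilon\rfloor\le \mathrm{VCdim}(G)\le\lfloor\Phi+\varepsilon\rfloor .$$

Up to a term tending to 0 in probability,
$$\Phi=\begin{cases}(3-\beta)\log n-\frac72\log\log n+\log\dfrac{Ac^2}{\mu^{\alpha}(3-\beta)^{7/2}}&\text{if }2<\beta<3,\\[2mm] \log n-\frac92\log\log n+\log\dfrac{Ac}{\ln 2}&\text{if }\beta=2,\\[2mm] \log n-\frac72\log\log n+\log(Ac^2)-\alpha\log(\ell/n^{1/\alpha})&\text{if }1<\beta<2.\end{cases}$$

The critical case involves an infinite random graph $H$. Its vertices are the points of a Poisson process on $(0,\infty)$ with intensity $(c/\mu)\xi^{-3}d\xi$. Two points $\xi,\xi'$ are joined with probability $1-e^{-\xi\xi'}$, independently for all pairs.

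**Theorem 2.** *(a) If $\beta=3$, then $\mathrm{VCdim}(G)$ converges in distribution to $\mathrm{VCdim}(H)$. This variable is almost surely finite and at least 3, and its support is unbounded.*

*(b) If $\beta>3$, then w.h.p. $\mathrm{VCdim}(G)\in\{2,3\}$, and*
$$\Pr\big(\mathrm{VCdim}(G)=2\big)\to\exp\big(-(a^4+4a^3b)/8\big),$$
*where $a=\mathbb E[D(D-1)\mathbf 1_{D\ge3}]/\mu$ and $b=2\Pr(D=2)/\mu$.*

## 4 Simple estimates

In Sections 4–6 we assume $1<\beta<3$. W.h.p. we then have $\ell=n^{O(1)}$, $M=n^{\Omega(1)}$ and $\Phi+2\le\log n$. Once an event has been shown to hold w.h.p., we assume that it holds. Error terms are uniform over the vertices and sets considered.

### 4.1 Degrees

The approximate expected rank of a vertex $v$ is
$$\rho(v)=\frac{cn}{\alpha}D_v^{-\alpha},\qquad\text{so that}\qquad cn\Big(\frac{D_v}{\ell}\Big)^{\alpha}=\frac{M}{\alpha\rho(v)}.\tag{1}$$
We call $v$ a *hub* if $\rho(v)\le e^{\sqrt L}$. Every hub has $D_v=n^{\Omega(1)}$.

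**Lemma 1.** *W.h.p. the following hold.*

*(a) Every vertex has $\rho(v)\ge1/L$, and there are at most $e^{2\sqrt L}$ hubs. If $u\ne v$ and $\rho(u),\rho(v)\le2L^3$, then $|\rho(u)-\rho(v)|\ge L^{-4}$.*

*(b) Every interval $I\subseteq(0,L^3]$ contains $\rho(v)$ for $(1+o(1))|I|+O(\sqrt L)$ vertices $v$.*

*(c) Whenever $w\ge L^2$ and $nw^{-\alpha}\ge L^4$, there are $(1+o(1))cnw^{-\alpha}L^{-3/2}$ vertices with $w\le D_v<(1+L^{-3/2})w$.*

*Proof.* For an interval $I\subseteq(0,e^{\sqrt L}]$ of length at least $L^{-4}$, summing the law of $D$ gives $\Pr(\rho(v)\in I)=(1+o(1))|I|/n$. Markov's inequality yields the first two claims of (a). For the third, cover $(0,2L^3]$ by $O(L^7)$ half-overlapping intervals of length $2L^{-4}$. Each contains two of the values with probability $O(L^{-8})$.

For (b), apply Chernoff's bound with relative error $L^{-1/8}$ to the $O(L^6)$ intervals with integer endpoints and length at least $\sqrt L$. For (c), there are $n^{O(1)}$ relevant intervals of integers, each with expected count $\Omega(L^{5/2})$. Apply Chernoff's bound with relative error $L^{-1/2}$. ∎

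For $X\subseteq V$, let $\ell_X$ be the number of half-edges at vertices outside $X$. Give such a half-edge the *label* $x$ if its partner is at $x\in X$, and a blank label otherwise. Let $p_x$ be the fraction of these half-edges with label $x$. We call $(p_x)_{x\in X}$ the *profile* of $X$.

**Lemma 2.** *W.h.p., all $X$ with $|X|\le\log n$ and all $x\in X$ satisfy $\ell_X\ge\ell L^{-O(1)}$ and*
$$np_x^\alpha\le L^{O(1)}M/\rho(x).\tag{2}$$
*If $X$ consists of hubs, then moreover $p_x=(1\pm n^{-\Omega(1)})D_x/\ell$.*

*Proof.* By Lemma 1, some $v\notin X$ has $\rho(v)\le L^2$, and hence $D_v\ge L^{-3/\alpha}\max_uD_u$. This bounds $\ell_X$. Inequality (2) follows from $p_x\le D_x/\ell_X$ and (1).

Condition on the degrees. For hubs $x,y$, possibly equal, let $Z_{xy}$ count the half-edges at $x$ whose partner is at $y$. It has mean $D_xD_y/\ell+O(1)$, and the second factorial moment of the number of such pairs shows that its variance is $O(D_x)$. There are $n^{o(1)}$ pairs of hubs. By Chebyshev's inequality, w.h.p. all of them satisfy $|Z_{xy}-D_xD_y/\ell|\le D_x^{2/3}$. Summing over $y\in X$ gives $\ell_Xp_x=D_x\ell_X/\ell+O(LD_x^{2/3})$. ∎

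### 4.2 Reduction to independent traces

Given a profile, define a random set $T\subseteq X$ as follows. Draw $D$, and then draw $D$ independent labels, each equal to $x$ with probability $p_x$ and blank with the remaining probability. Let $T$ be the set of non-blank labels drawn, and put $q(Y)=\Pr(T=Y)$.

**Lemma 3.** *W.h.p. the following hold for all $X$ with $|X|\le\log n$, where $q$ is defined from the profile of $X$.*

*(a) Each $Y\subseteq X$ has $nq(Y)\pm\big(L^2\sqrt{nq(Y)}+L^4\big)$ witnesses outside $X$.*

*(b) If $X$ is shattered and $0\le\lambda\le L^2$, then fewer than $L^4e^{\lambda}$ sets $Y\subseteq X$ satisfy $nq(Y)\le\lambda$.*

*Proof.* Fix $X$, of size $k$, and fix values for $\ell_X$ and for the profile. There are $e^{O(L^2)}$ choices with $\ell_X=n^{O(1)}$.

Given the degrees and the profile, the labeling is uniform among those with this profile, by symmetry. Independent labels conditioned on this profile have the same distribution. For independent labels, this profile is the most likely one among at most $(\ell_X+1)^k$ [4, Section 11.1]. Now average over the degrees. The probability that the fixed values occur and that the traces of $V\setminus X$ have a given property is at most $(\ell_X+1)^k=e^{O(L^2)}$ times the probability that $n-k$ independent copies of $T$ have that property. It is therefore enough to obtain failure probability $e^{-L^3}$ for independent copies.

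For (a), this follows from Bernstein's inequality. For (b), suppose that the fixed profile has at least $L^4e^\lambda$ sets with $nq(Y)\le\lambda$. Each is missed by all copies with probability at least $e^{-\lambda}/2$. The indicators of these events are negatively associated, so Chernoff's bound applies to their sum [7]. Thus at least $L^4/4$ sets are missed, except with probability $e^{-L^4/16}$. The vertices of $X$ can witness only $k$ of them. ∎

Erasing parallel edges changes the degrees considerably when $\beta<2$, but it preserves the order of the largest ones.

**Lemma 4.** *W.h.p., every $x$ with $\rho(x)\le L^3$ has $r(x)=|\{y:\rho(y)\le\rho(x)\}|$. Consequently, any two such vertices satisfy*
$$|r(x)-r(y)|=(1+o(1))|\rho(x)-\rho(y)|+O(\sqrt L).\tag{3}$$

*Proof.* Here $p_v$ refers to the set $\{v\}$. Put $f(p)=1-\mathbb E(1-p)^D$. By Lemma 3(a), the degree of $v$ in $G$ is $nf(p_v)\pm(L^2\sqrt{nf(p_v)}+L^4)$.

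Let $\rho(x)\le L^3$ and $\rho(y)>\rho(x)$. Lemmas 1(a) and 2 give $p_y\le(1-L^{-8})p_x$, where we use (2) if $y$ is not a hub. They also give $1-p_x\ge L^{-O(1)}$. Considering one fixed value in the support of $D$, we see that $f'\ge L^{-O(1)}$ on $[0,p_x]$. Hence
$$nf(p_x)-nf(p_y)\ge np_xL^{-O(1)}.$$
On the other hand, $f(p_x)\le L^{O(1)}p_x$. Indeed, $f(p)\le\mu p$ if $\beta>2$, and $p_x\ge L^{-O(1)}$ if $\beta\le2$. Since $np_x=n^{\Omega(1)}$, the difference exceeds the error terms, so $x$ has larger degree than $y$ in $G$. Equation (3) follows from Lemma 1(b). ∎

### 4.3 The probability of a trace

Let $X=\{x_1,\dots,x_k\}$ and $p_i=p_{x_i}$. We encode $Y\subseteq X$ by signs, with $\sigma_i=+1$ if $x_i\in Y$ and $\sigma_i=-1$ otherwise. If the number of labels drawn is Poisson with mean $t$, the probability of obtaining $Y$ is
$$F_Y(t)=\prod_{\sigma_i=+1}(1-e^{-tp_i})\prod_{\sigma_i=-1}e^{-tp_i}.$$
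For large $d$ we have $\int_0^\infty t^{-\beta}e^{-t}\frac{t^d}{d!}\,dt=\Gamma(d+1-\beta)/d!\sim d^{-\beta}$. Obtaining $Y$ requires at least $|Y|$ labels. Therefore, uniformly as $|Y|\to\infty$,
$$q(Y)=(c+o(1))\int_0^\infty t^{-\beta}F_Y(t)\,dt.\tag{4}$$

Let $\varphi_{+}(\delta)=\ln(2-2^{1-e^\delta})$ and $\varphi_{-}(\delta)=(1-e^\delta)\ln2$. For bounded $\delta$,
$$\varphi_\sigma(\delta)=\sigma\delta\ln2+O(\delta^2),\qquad\text{and}\qquad\varphi_\sigma(\delta)\le-\Omega(|\delta|)\ \text{ if }\sigma\delta<0.\tag{5}$$

**Lemma 5.** *Let $k\to\infty$, and suppose that $p_i=pe^{\delta_i}$ with $\sum_i|\delta_i|=O(1)$. Put*
$$\lambda_0=\frac{cnp^\alpha}{(\ln2)^\beta}\sqrt{\frac{2\pi}{k}}\;2^{-k},\qquad g(Y)=\sum_i\varphi_{\sigma_i}(\delta_i),\qquad J=\{t:|1-2e^{-tp}|\le k^{-1/3}\}.$$

*(a) Every $Y$ satisfies $cn\int_Jt^{-\beta}F_Y(t)\,dt\ge(1-o(1))\lambda_0e^{g(Y)}$.*

*(b) If $|Y|=\lfloor k/2\rfloor$, then $nq(Y)=(1+o(1))\lambda_0e^{g(Y)}$.*

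*Proof.* Replace $t$ by $t/p$, which produces the factor $p^\alpha$, and put $y=1-2e^{-t}$. Then
$$F_Y(t/p)=2^{-k}(1-y^2)^{k/2}\Big(\frac{1+y}{1-y}\Big)^{|Y|-k/2}e^{g_t},$$
where $g_t$ collects the effect of the $\delta_i$ and $g_{\ln2}=g(Y)$. The $i$th term of $g_t$ is $O((1+t)|\delta_i|)$, and its derivative in $t$ is $O(|\delta_i|)$ near $\ln2$. On $|y|\le k^{-1/3}$ we thus have $g_t=g(Y)+o(1)$, $t=\ln2+o(1)$ and $dt=(1+o(1))dy$.

The values of $((1+y)/(1-y))^{|Y|-k/2}$ at $y$ and $-y$ have average at least 1. Also, the integral of $(1-y^2)^{k/2}$ over this range is $(1+o(1))\sqrt{2\pi/k}$. This proves (a), with asymptotic equality if $|Y|=\lfloor k/2\rfloor$.

For (b), by (4) it remains to bound the rest of the integral. Since $1-y^2\le4\min(t,e^{-t})$, the function $t^{-\beta}e^{O(1+t)}(1-y^2)^j$ is integrable for a large constant $j$. The remaining powers of $1-y^2$ show that the range $|y|>k^{-1/3}$ contributes only $2^{-k}e^{-\Omega(k^{1/3})}$ to the rescaled integral. ∎

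## 5 Lower and upper bounds

### 5.1 Outline of the method

Consider $k$ consecutive vertices near rank $K$. A balanced subset of them has about $M2^{-k}/(K\sqrt k)$ witnesses, which favors small $K$. However, their degrees vary by a relative amount of order $k/K$, and this makes exponentially many subsets rarer by a factor $e^{-\Theta(k^2/K)}$. The best choice is thus $K=\Theta(k^2)$. To collect all subsets, the expected number of witnesses of each must be of order $k$. This leads to $2^k\asymp M/k^{2+1/2+1}$.

To obtain the constant, let $\gamma$ minimize $\psi(y)^2/y$. A minimizer exists because this ratio tends to infinity at $0$ and at $\infty$, and it satisfies $2\gamma\psi'(\gamma)=\psi(\gamma)$. Put
$$h=\frac{\psi(\gamma)}2,\qquad s=\psi'(\gamma)=\int_0^1u\tanh(\gamma u)\,du.$$
Then $\gamma s=h$ and $\kappa=4hs$. Define
$$R_k=AM\,2^{-k}k^{-7/2},\qquad K_k=\frac{sk^2\ln2}{2\alpha},\qquad i_0=\lceil k/2\rceil,\qquad u_i=\frac{2(i-i_0)}k .$$
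If $p=(1+o(1))D_x/\ell$ and $\rho(x)=K$, then (1) and the definition of $A$ give
$$\lambda_0=(1+o(1))\,e\,hkR_k\,\frac{K_k}{K}.\tag{6}$$
We will also use the Riemann sum estimate
$$\prod_{i=1}^k2\cosh(\gamma u_i)=e^{(2h+o(1))k}.\tag{7}$$

### 5.2 Lower bound

**Lemma 6.** *Fix $\varepsilon>0$, and let $k$ be the largest integer with $R_k\ge1+\varepsilon$. W.h.p. the vertices of ranks $\lceil K_k\rceil+1,\dots,\lceil K_k\rceil+k$ form a shattered set.*

*Proof.* We have $k=\Theta(L)$. By Lemma 4, we may define this set $X=\{x_1,\dots,x_k\}$ using the order of $\rho$, so that it depends only on the $D_v$. Condition on the degrees and on the profile of $X$, satisfying the estimates of Lemmas 1 and 2.

Put $p=p_{i_0}$ and $p_i=pe^{\delta_i}$. By Lemma 1(b), we have $\rho(x_{i_0})=(1+o(1))K_k$ and $\rho(x_i)-\rho(x_{i_0})=ku_i/2+o(k)$. Hence $\delta_i=-ku_i/(2\alpha K_k)+o(1/k)$, and (5) gives
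$$g(Y)=-z(Y)/s+o(1),\qquad\text{where }z(Y)=\frac1k\sum_i\sigma_iu_i\in[-1,1].\tag{8}$$

*The witnesses.* We have $np^\alpha=n^{\Omega(1)}$. Also $1/p\gg L^2$, since $1/p$ is $n^{\Omega(1)}$ for $\beta>2$, is $\Theta(L^3)$ for $\beta=2$, and is $L^{2/\alpha+o(1)}$ for $\beta<2$. Cover the interval $J$ of Lemma 5 by consecutive cells of the form $[w,(1+L^{-3/2})w)$. Let $W$ be the set of vertices whose $D_v$ lies in one of these cells. It contains no hub, so it is disjoint from $X$.

By Lemma 1(c), $W$ carries $j=O(np^{\alpha-1}k^{-1/3})$ half-edges. The ratio $kj/\ell$ is $n^{-\Omega(1)}$ if $\beta\ne2$, and $O(k^{-1/3})$ if $\beta=2$.

*Independence.* The labels of these half-edges are sampled without replacement from $\ell_X=(1-o(1))\ell$ labels of $k+1$ kinds. By a theorem of Diaconis and Freedman [5, Theorem 4], such a sample is within total variation distance $2(k+1)j/\ell_X=o(1)$ of a sample with replacement. We may therefore take these labels to be independent.

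Let $v\in W$ have $D_v=w$, and put $P=\sum_ip_i=O(k/w)$. The number of non-blank labels at $v$ is binomial with parameters $w$ and $P$. If it were Poisson with mean $wP$, the trace of $v$ would be $Y$ with probability $F_Y(w)$. In the Poisson case, conditionally on the trace being $Y$, this number has mean $O(k)$. Choose $N$ with $k\ll N\ll\sqrt w$. Values up to $N$ then account for $(1-o(1))F_Y(w)$. For each such value, the binomial probability is at least $(1-N^2/w)e^{-wP^2}=1-o(1)$ times the Poisson probability. So $v$ witnesses $Y$ with probability at least $(1-o(1))F_Y(w)$.

*Collecting all subsets.* On the cells we have $tF_Y'(t)/F_Y(t)=O(k)$, so $F_Y$ is constant on each cell up to a factor $1+o(1)$. Let $\lambda(Y)$ be the expected number of witnesses of $Y$ in $W$. Lemmas 1(c) and 5(a), with (6) and (8), give
$$\lambda(Y)\ge(1+\varepsilon-o(1))\,hk\,e^{1-z(Y)/s}.$$
Using $e^{1-y}\ge2-y$, $h/s=\gamma$ and $z(Y)\le 1$, we obtain
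$$\lambda(Y)\ge2hk-\gamma\sum_i\sigma_iu_i+\Omega(k).$$
The traces of the vertices of $W$ are independent. By (7), the probability that some subset has no witness is at most
$$\sum_Ye^{-\lambda(Y)}\le e^{-2hk-\Omega(k)}\prod_i2\cosh(\gamma u_i)=e^{-\Omega(k)}.\qquad∎$$

### 5.3 Upper bound

The next two lemmas are deterministic consequences of the events of Section 4. The first one locates large shattered sets up to constant factors.

**Lemma 7.** *Let $X$ be shattered and of size $k$, with $R_k\le2$. Order it so that $p_1\ge\dots\ge p_k$, and put $p=p_{i_0}$ and $\delta_i=\ln(p_i/p)$. Then $S=\sum_i|\delta_i|=O(1)$, and $\rho(x)=\Theta(k^2)$ for every $x\in X$.*

*Proof.* The hypothesis implies $k=\Theta(L)$. Put $j=\lfloor k/4\rfloor$. Consider the sets $Y$ that exclude the first $j$ elements, include the last $j$, and form a Dyck word on the others. The last condition means that the middle elements can be paired, with each included element paired to an earlier excluded one. If $k$ is odd, one fixed middle element is excluded and left unpaired.

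The number of these sets is a Catalan number, at least $2^{k/2}k^{-O(1)}>L^4e^{k/4}$. By Lemma 3(b), one of them has $nq(Y)>k/4$. In particular $p_k>0$.

For $0<a\le b$ and $\theta=a/b$, we have
$$\max_{t}\,(1-e^{-ta})e^{-tb}=\frac{\theta}{(1+\theta)^{1+1/\theta}}\le\frac{\sqrt\theta}{4},$$
because $1+\theta\ge2\sqrt\theta$ and $(1+\theta)^{1/\theta}\ge2$. So each middle pair contributes a factor at most $1/4$ to $F_Y(t)$.

For $i\le j$, pair $x_i$ with $x_{k+1-i}$. This pair contributes at most $\frac14(p_{k+1-i}/p_i)^{1/2}$. It also contributes at most $(1-e^{-tp})e^{-tp}$. We use the geometric mean of these two bounds. The terms of $S=\sum_{i\le k/2}\ln(p_i/p_{k+1-i})$ are non-increasing, so the first $j$ of them sum to at least $S/3$. Hence
$$F_Y(t)\le2^{1-k}e^{-S/12}\big(4(1-e^{-tp})e^{-tp}\big)^{j/2}.$$
Integrating as in Lemma 5 gives $nq(Y)=O(np^\alpha2^{-k}k^{-1/2}e^{-S/12})$. Since $nq(Y)>k/4$ and $R_k\le2$,
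$$np^\alpha e^{-S/12}=\Omega(M/k^2).\tag{9}$$

By (2) and Lemma 1(a), $np^\alpha\le L^{O(1)}M$. Thus (9) gives $S=O(\ln L)$, and then $np_i^\alpha\ge ML^{-O(1)}$ for every $i$. By (2) again, $X$ consists of hubs, so the last statement of Lemma 2 applies. With $K=\rho(x_{i_0})$, equations (1) and (9) yield
$$e^{S/12}=O(k^2/K).$$
In particular $K=O(k^2)$.

At least $k/2$ indices have $|\delta_i|\le2S/k=o(1)$. Their values $\rho(x_i)$ lie in an interval of length $O(K(S+1)/k)$. By Lemma 1(b), this length is $\Omega(k)$, so $k^2/K=O(S+1)$. The two bounds together force $S=O(1)$ and $K=\Theta(k^2)$. Finally, $|\delta_i|\le S$ gives $\rho(x_i)=\Theta(K)$ for every $i$. ∎

For a set $X$ with ranks $r_1<\dots<r_k$, define its *excess* by
$$\mathrm{exc}(X)=\sum_ie_i,\qquad e_i=|r_i-r_{i_0}|-|i-i_0|.$$
The $e_i$ are non-negative integers, and they do not decrease as $i$ moves away from $i_0$. The excess is zero exactly when the ranks are consecutive.

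**Lemma 8.** *There is a constant $c_1>0$ such that every shattered set $X$ of size $k$ with $R_k\le2$ satisfies*
$$R_k\exp\big(-c_1\,\mathrm{exc}(X)/k^2\big)\ge1-o(1).$$

*Proof.* Keep the notation of Lemma 7 and its proof. By Lemmas 1(a), 2 and 4, the vertices $x_1,\dots,x_k$ are in order of rank. We construct $e^{(h-o(1))k}$ subsets of $X$ with few expected witnesses.

Split the indices into three parts:

- $B=\{i:|\delta_i|>k^{-1/2}\}$, which has size $O(\sqrt k)$;
- $C=\{i:|i-i_0|\le k^{2/3}\}$, on which $|\delta_i|=O(1/k)$ by monotonicity;
- the set $I$ of remaining indices.

Choose independent signs $\sigma_i$ with means $\tau_i=\tanh(\gamma u_i)$. Note that $\tau_i\delta_i\le0$ and $\sum_{i\in I}\delta_i^2\le Sk^{-1/2}=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_{i=1}^k\sigma_iu_i=(s+o(1))k,\qquad\Big|\sum_{i\in I}\sigma_i\Big|\le k^{3/5},\qquad\sum_{i\in I}\sigma_i\delta_i=-\sum_{i\in I}|\tau_i\delta_i|+o(1).$$
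By (7), each sign vector with these properties has probability
$$\frac{\exp(\gamma\sum_i\sigma_iu_i)}{\prod_i2\cosh(\gamma u_i)}=e^{-(h+o(1))k}.$$
So there are at least $e^{(h-o(1))k}$ such vectors. In each of them, reset the signs on $B$ so that $\sigma_i\delta_i<0$. Then reset the signs on $C$ so that $|Y|=\lfloor k/2\rfloor$, which is possible since $|C|\gg k^{3/5}$. As $|B\cup C|=o(k)$, we still have $e^{(h-o(1))k}$ distinct sets $Y$. By (5), each satisfies
$$g(Y)\le-\ln2\sum_{i\in I}|\tau_i\delta_i|-\Omega\Big(\sum_{i\in B}|\delta_i|\Big)+o(1).$$

By Lemma 2, $\alpha|\delta_i|=|\ln(\rho(x_i)/K)|\pm n^{-\Omega(1)}$. For $i\in I$, equation (3) therefore gives
$$|\delta_i|=(1+o(1))\frac{k|u_i|/2+e_i}{\alpha K}+o(1/k).$$
For $i\in B$, it gives $|\delta_i|=\Omega(e_i/k^2)$, because $\rho(x_i)=\Theta(K)$. Next, $\sum_{i\in I}|\tau_iu_i|=(s+o(1))k$. Chebyshev's sum inequality, applied on each side of $i_0$, gives $\sum_i|\tau_i|e_i=\Omega(\mathrm{exc}(X))$. Since $S=O(1)$, all the error terms add up to $o(1)$, and
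$$g(Y)\le-\frac{K_k}{K}-c_1\frac{\mathrm{exc}(X)}{k^2}+o(1)$$
for some constant $c_1>0$.

Now apply Lemma 5(b), equation (6), and the inequality $ye^{1-y}\le1$ with $y=K_k/K$. All our sets satisfy $nq(Y)\le\lambda$, where
$$\lambda=(1+o(1))\,hkR_k\exp\big(-c_1\,\mathrm{exc}(X)/k^2\big).$$
Lemma 3(b) gives $e^{(h-o(1))k}<L^4e^\lambda$, which is the claim. ∎

*Proof of Theorem 1.* We may assume $\varepsilon<1$. For $k=\Phi+O(1)$ we have $R_k=(1+o(1))2^{\Phi-k}$. If $k=\lfloor\Phi-\varepsilon\rfloor$, then $R_k\ge2^\varepsilon-o(1)$, and Lemma 6 provides a shattered set of size at least $k$. If $k=\lfloor\Phi+\varepsilon\rfloor+1$, then $R_k\le2^{-\varepsilon}+o(1)$, and by Lemma 8 no set of size $k$ is shattered. ∎

## 6 Algorithm

### 6.1 Finding a largest shattered set

The following algorithm sees only the simple graph. It does not need $\beta$, $c$ or the $D_v$.

> **Algorithm 1.** *Input:* a graph $G$ and a parameter $\theta>0$.
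>
> 1. Sort the vertices by non-increasing degree.
> 2. For each $k\le\log n$, list the $k$-sets $X$ with $r_{i_0}\le L^3$ and $\mathrm{exc}(X)\le\theta k^2$.
> 3. Test each listed set, and return a largest one that is shattered (or the empty set if there is none).

**Theorem 3.** *Fix $\eta>0$ and let $\theta=(\eta/10)^2$. Algorithm 1 runs in time $O(m+n^{1+\eta})$ on every graph. On the power-law random graph with $1<\beta<3$, it returns w.h.p. a shattered set of size exactly $\mathrm{VCdim}(G)$.*

*Proof.* A listed set is determined by $k$, $r_{i_0}$ and the two sequences $(e_i)_{i<i_0}$ and $(e_i)_{i>i_0}$. These sequences are partitions of integers not exceeding $\theta k^2$. An integer $N$ has at most $e^{\pi\sqrt{2N/3}}\le e^{3\sqrt N}$ partitions [2, Chapter 14]. So at most $L^{O(1)}n^{9\sqrt\theta}$ sets are generated, each in time $L^{O(1)}$. Storing traces as bit masks, as in [3], we test a set in time $O(kn)$. This proves the time bound.

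Let $\varepsilon=\min(1,c_1\theta/2)$, and let $k_0$ be the largest integer with $R_{k_0}\ge1+\varepsilon$. By Lemma 6, some listed set of size $k_0$ is shattered. Any shattered set $X$ of size $k>k_0$ has $R_k<1+\varepsilon$. Its ranks are then $O(k^2)$ by Lemma 7, and Lemma 8 gives
$$\mathrm{exc}(X)\le(\varepsilon/c_1+o(1))k^2\le\theta k^2.$$
So $X$ is listed as well. ∎

### 6.2 Certified upper bounds

Algorithm 1 does not certify that its output is optimal. For that purpose, put $\mathrm{cod}(x,y)=|N[x]\cap N[y]|$. Two members of a shattered $k$-set satisfy $\mathrm{cod}(x,y)\ge2^{k-2}$, which is a case of [3, Lemma 1]. Every graph with an edge therefore has VC-dimension at most
$$U=2+\Big\lfloor\log\max_{x\ne y}\mathrm{cod}(x,y)\Big\rfloor,$$
and $U$ can be computed in time $O(nm)$.

**Theorem 4.** *Let $1<\beta<3$. W.h.p., $U\le\mathrm{VCdim}(G)+O(\log\log n)$. Moreover, there is an algorithm that computes the VC-dimension of every graph, and that w.h.p. runs in time $n^{O(\log\log n)}$ on $G$.*

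*Proof.* For $X=\{x,y\}$ we have
$$q(X)\le\mathbb E\min(1,D^2p_xp_y)=O\big((p_xp_y)^{\alpha/2}\big),$$
because $\alpha<2$. Lemma 3(a), inequality (2) and $\rho(y)\ge1/L$ now give
$$\mathrm{cod}(x,y)\le L^{O(1)}\big(M/\sqrt{\rho(x)}+1\big).\tag{10}$$
Hence $U\le\log M+O(\log L)$, and the first claim follows from Theorem 1.

For the second, run Algorithm 1 and let $k$ be the size of its output. Let $Z$ be the set of vertices $x$ with $\mathrm{cod}(x,y)\ge2^{k-1}$ for some $y\ne x$. A larger shattered set is either a singleton or a subset of $Z$. We test all such sets of size at most $\log n$. W.h.p. $2^k\ge ML^{-O(1)}$, so (10) gives $\rho(x)\le L^{O(1)}$ for all $x\in Z$. By Markov's inequality, w.h.p. $|Z|\le L^{O(1)}$. The search then takes time $L^{O(\log n)}=n^{O(\log\log n)}$. ∎

For comparison, when $2<\beta<3$ the maximum-degree bound of [3] is $(1/(\beta-1)+o(1))\log n$. It exceeds the VC-dimension by $\Omega(\log n)$.

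## 7 Conclusion

The threshold observed in [3] lies exactly at $\beta=3$. Below it the VC-dimension is logarithmic, yet it remains easy to compute, because the degree order confines the largest shattered sets to a short list. Our results are asymptotic and concern untruncated degrees. We do not know whether optimality can also be certified in polynomial time w.h.p. It would also be interesting to treat models with clustering, such as hyperbolic random graphs, where the reduction to independent traces is not available in this form.

## A Proof of Theorem 2

We control small subgraphs by power sums of the degrees, as is done for cliques in [11]. Put $\xi_v=D_v/\sqrt\ell$ and $Q_j=\sum_v\xi_v^j$. Let $F$ be a fixed multigraph with degrees $f_1,f_2,\dots$. Choosing vertices and half-edges shows that, before erasure,
$$\mathbb E[\text{number of copies of }F\mid(D_v)_v]\le(1+o(1))\prod_iQ_{f_i}.\tag{11}$$

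A *$k$-frame* is a $k$-set $X$ together with one witness for each subset of size at least 3. For $k\ge4$, a frame induces a graph of minimum degree at least 3. This is clear for witnesses outside $X$. A vertex $x\in X$ lies in at least four of these subsets, and their witnesses are distinct members of $N[x]$.

**The case $\beta=3$.** For $t>0$, let $G_t$ and $H_t$ be the subgraphs induced by the vertices with $\xi>t$. The points $\xi_v>t$ converge in distribution to the Poisson process restricted to $(t,\infty)$. By factorial moments, the edge multiplicities between them converge to independent Poisson variables with means $\xi_u\xi_v$. So $G_t$ converges in distribution to $H_t$. The VC-dimension is monotone under induced subgraphs. Letting $t\to0$, we obtain for every $k$
$$\liminf_n\Pr(\mathrm{VCdim}(G)\ge k)\ge\Pr(\mathrm{VCdim}(H)\ge k).\tag{12}$$

In $H$, almost surely $\sum\xi^2=\infty$, while $\sum\xi^j<\infty$ for every $j\ge3$. Condition on the points, and let $X$ be finite and $Y\subseteq X$. The points outside $X$ witness $Y$ independently, with probability $\Theta(\xi^{|Y|})$ as $\xi\to0$. By the Borel–Cantelli lemma, every $Y$ with $|Y|\le2$ has a witness. So almost surely the set $X$ of every frame of $H$ is shattered. Any two vertices have a common neighbor, and these three vertices form a 3-frame. Hence $\mathrm{VCdim}(H)\ge3$.

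The bound (11) also holds in $H$, given the points. It shows that $H$ has finitely many 4-frames, so $\mathrm{VCdim}(H)$ is finite. The largest points induce any given finite graph with positive probability, so the support is unbounded.

Finally, fix $k\ge4$. For $t\le1$ we have
$$n\,\mathbb E\big[(D/\sqrt n)^3\,\mathbf 1_{D\le t\sqrt{2\mu n}}\big]=O(t).$$
It follows that $Q_j$ is bounded in probability for each $j\ge3$, and that $\sum_{\xi_v\le t}\xi_v^3$ tends to 0 in probability as $n\to\infty$ and then $t\to0$. Apply (11) with one vertex restricted to $\xi_v\le t$. In the same limit, the probability that $G$ has a $k$-frame not contained in $G_t$ tends to 0. Therefore
$$\limsup_n\Pr(\mathrm{VCdim}(G)\ge k)\le\Pr(H\text{ has a }k\text{-frame})=\Pr(\mathrm{VCdim}(H)\ge k).$$
Together with (12), this proves (a).

**The case $\beta>3$.** Now $Q_2$ is bounded and $\max_v\xi_v\to0$, both in probability. Thus $Q_j\to0$ in probability for $j\ge3$. By (11), a fixed multigraph with minimum degree at least 2 and a vertex of degree at least 3 is w.h.p. absent. Hence w.h.p. every connected sub-multigraph on at most 20 vertices has at most one cycle, where loops and double edges count as cycles.

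In particular, there is no 4-frame, so $\mathrm{VCdim}(G)\le3$. Every set of at most three vertices has an empty trace, since the degrees are $o(n)$. W.h.p. some vertex has $D_v\ge10$. It has two non-adjacent neighbors, and they form a shattered pair. So $\mathrm{VCdim}(G)\ge2$.

Call a 4-cycle *good* if at least three of its vertices have $D_v\ge3$.

**Claim.** *W.h.p., $G$ has a shattered triple if and only if it has a good 4-cycle.*

*Proof.* Let $X$ be a shattered triple, and add the outside witnesses that its subsets of size at least 2 require. If $X$ spans 0, 1 or 3 edges, we obtain a connected graph with respectively 7, 6 or 6 vertices and at least 9, 8 or 9 edges. This is impossible, so $X$ induces a path $xyz$. The witness of $\{x,z\}$ closes a 4-cycle. The witnesses of the singletons give each of $x,y,z$ a third neighbor, so the cycle is good.

Conversely, let $x,y,z$ be consecutive vertices of a 4-cycle, each with at least three half-edges. The leftover half-edge is at a vertex of some 4-cycle with conditional probability $O(Q_3Q_2^3/\sqrt\ell)$, so we may ignore it. Since no second cycle can arise, the cycle has no chord, and each of $x,y,z$ has a neighbor outside it that is adjacent to neither of the other two. These neighbors witness the singletons. The four cycle vertices witness the four larger subsets. ∎

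Given the degrees, the expected number of good 4-cycles in the pairing tends in probability to $\nu=(a^4+4a^3b)/8$, by the law of large numbers. Likewise, the expected number of ordered $j$-tuples of vertex-disjoint good cycles tends to $\nu^j$. Tuples of distinct cycles that are not vertex-disjoint contribute $o(1)$ by (11). The number of good cycles is therefore asymptotically Poisson with mean $\nu$, which proves (b). ∎
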